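# A counting proof of convergence for a dual method in concave vector maximization

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the convergence theorem for the dual algorithm of Luc, Phong and Volle. As in their paper, the $m$ objectives are positive, and the nonnegative vectors lying below some outcome form a compact convex set. One inequality and the pigeonhole principle show that the algorithm stops within $\lceil m/\varepsilon\rceil^m+1$ iterations for a tolerance $\varepsilon>0$, and that it also stops for $\varepsilon=0$ when the problem is linear. Linear programming duality then shows that the output contains every weak efficient solution. The scalar subproblems are solved exactly, and their solutions may be chosen arbitrarily.

**Keywords** Multiobjective problem · Weak efficient solution · Polar set · Cutting plane · Finite termination

**AMS Subject Classification** 90C29

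## 1 Introduction

Let $X\subseteq\mathbb R^n$ be nonempty and let $f=(f_1,\dots,f_m)$ map $X$ into $\mathbb R^m$. Inequalities between vectors, strict or not, are meant in every coordinate, and $e=(1,\dots,1)$. We consider the problem

$$\text{WMax } f(x)\quad\text{s.t.}\quad x\in X. \tag{VP}$$

For $\rho\ge0$, a point $x\in X$ is a $\rho$-solution if no $x'\in X$ satisfies $f(x')>f(x)+\rho e$. These points form the set $S_\rho(\mathrm{VP})$, and $S(\mathrm{VP})=S_0(\mathrm{VP})$ is the set of weak efficient solutions. We put

$$A=\{y\in\mathbb R^m:\ 0\le y\le f(x)\ \text{for some }x\in X\}$$

and assume throughout that

$$f(x)>0\ \text{for all }x\in X,\quad\text{and }A\text{ is compact and convex}. \tag{H}$$

This holds, for example, when $X$ is compact and convex and the $f_i$ are positive, continuous and concave.

Luc, Phong and Volle [9] proposed an algorithm that approximates the polar of $A$ by cutting planes. Their main result [9, Theorem 5.5] states that under (H) the algorithm stops for every positive tolerance, with an output that contains $S(\mathrm{VP})$ and consists of approximate solutions. For linear problems it stops with zero tolerance and returns $S(\mathrm{VP})$ exactly. Their proof introduces a second sequence of polytopes inside $A$ and shows by induction that the two sequences correspond under polarity. It then estimates a Hausdorff distance and extracts convergent subsequences. The linear case is treated separately, by counting vertices.

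We know of no other proof of this theorem, but related methods have been studied extensively. They include Benson's algorithm [3] and its dual variants for convex problems [1, 8]. The fact that a new iterate satisfies all earlier cuts is the basis of Kelley's convergence argument [7], and it is used in [9] as well. Ararat, Ulus and Umer [2, Section 5] prove finiteness of a primal method by packing disjoint balls. Grids are a standard tool for approximating Pareto sets [10], and they have been built into a dual method in [6]. For linear problems, finiteness is obtained by counting faces; see [5, Theorem 4.5] and especially Csirmaz [4, Theorem 8], who allows arbitrary maximizers. The two counts below are elementary versions of these packing and face arguments, and we do not claim the underlying ideas as new.

Our contribution is a proof of the whole theorem from one inequality between cuts and one application of linear programming duality. It needs no second sequence of polytopes, no limits, no volumes and no theory of faces. The Hausdorff convergence on which the original proof rests [9, Theorem 5.4] becomes a corollary. No result of [9] is used.

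Section 2 recalls the algorithm and Section 3 counts its iterations. Section 4 contains the theorem, followed by an example and some comments.

## 2 Polar sets and the algorithm

The support function and the polar set of $A$ are

$$s_A(\xi)=\max_{y\in A}\langle\xi,y\rangle,\qquad A^\circ=\{\xi\in\mathbb R^m:\ s_A(\xi)\le1\}.$$

Let $q_i=\max_{y\in A}y_i=\max_{x\in X}f_i(x)>0$, and let $e_1,\dots,e_m$ be the unit vectors. Then $f(X)\subseteq A\subseteq\prod_i[0,q_i]$ and $q_ie_i\in A$. For a tolerance $\varepsilon\ge0$, the algorithm of [9] runs as follows.

**Step 1.** Put $k=1$ and $Y_1=\{q_1e_1,\dots,q_me_m\}$.

**Step 2.** Let $V_k$ be the vertex set of the polytope
$$S_k=\{\xi\ge0:\ \langle\xi,y\rangle\le1\ \text{for all }y\in Y_k\}.$$
For each $v\in V_k$ choose any $y_v\in A$ with $\langle v,y_v\rangle=s_A(v)$.

**Step 3.** Let $V_k^*=\{v\in V_k: s_A(v)>1+\varepsilon\}$. If $V_k^*=\emptyset$, stop and return
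$$E_\varepsilon=\bigcup_{v\in V_k}\{x\in X:\ \langle v,f(x)\rangle\ge1\}.$$

**Step 4.** Otherwise put $Y_{k+1}=Y_k\cup\{y_v: v\in V_k^*\}$, increase $k$ by one and go to Step 2.

In [9] the objectives are first translated to make them positive, and our $f$ is the translated mapping. Since the sets $Y_k$ increase and lie in $A$, we have

$$A^\circ\cap\mathbb R^m_+\subseteq S_{k+1}\subseteq S_k\subseteq S_1=\prod_i[0,1/q_i]. \tag{2.1}$$

We shall use two textbook facts (see [11]). A polytope is the convex hull of its vertices. Also, by the duality theorem of linear programming, for every $c\in\mathbb R^m$,

$$\max_{\xi\in S_k}\langle\xi,c\rangle=\min\Big\{\sum_{y\in Y_k}\lambda_y:\ \lambda\ge0,\ \sum_{y\in Y_k}\lambda_y\,y\ge c\Big\}, \tag{2.2}$$

and both extrema are attained.

Problem (VP) is called linear if $f$ is affine and $X$ is given by finitely many linear inequalities. We write $r$ for the number of these inequalities.

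## 3 Counting the iterations

**Lemma 3.1** *Assume (H) and let $\eta\ge\varepsilon\ge0$. Let $K$ be the set of iterations $k$ in which some $v\in V_k$ has $s_A(v)>1+\eta$. Then*

(i) *$|K|\le\lceil m/\eta\rceil^m$ if $\eta>0$;*

(ii) *$|K|\le2^{r+2m}$ if (VP) is linear.*

*Proof* For each $k\in K$ choose such a vertex $v^k$ and write $y^k=y_{v^k}$. Let $j<k$ belong to $K$. Step 4 puts $y^j$ into $Y_k$, so $\langle v^k,y^j\rangle\le1$, whereas $\langle v^k,y^k\rangle>1+\eta$. Hence

$$\langle v^k,\,y^k-y^j\rangle>\eta. \tag{3.1}$$

(i) Put $N=\lceil m/\eta\rceil$ and divide $\prod_i[0,q_i]$ into $N^m$ boxes with sides $q_i/N$. If $y^j$ and $y^k$ lay in the same box, then $0\le v^k_i\le1/q_i$ would give $\langle v^k,y^k-y^j\rangle\le m/N\le\eta$, contrary to (3.1). So no box occurs twice.

(ii) The conditions $x\in X$, $0\le y\le f(x)$ form a system of $r+2m$ linear inequalities. Complete each $y^k$ to a solution $p^k=(x^k,y^k)$. Suppose that the same inequalities are active at $p^j$ and at $p^k$. Then $p^k+t(p^k-p^j)$ is a solution for small $t>0$, because the active inequalities remain equalities and the others remain strict. Thus $y^k+t(y^k-y^j)\in A$. By (3.1), this contradicts the fact that $y^k$ maximizes $\langle v^k,\cdot\rangle$ on $A$. So no set of active inequalities occurs twice. □

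## 4 Generating the solution set

Put
$$\delta_k=1\Big/\min_{v\in V_k\setminus\{0\}}\ \sum_{i=1}^m v_i .$$
The vertex $0$ is not explicitly excluded in [9]. Keeping it would make $\delta_k$ infinite and the second inclusion in (4.1) below trivial.

**Theorem 4.1** ([9, Theorem 5.5], with explicit bounds) *Assume (H). The following assertions hold for every choice of the maximizers $y_v$.*

(i) *If $\varepsilon>0$, the algorithm stops at an iteration $k\le\lceil m/\varepsilon\rceil^m+1$, and*
$$S(\mathrm{VP})\subseteq E_\varepsilon\subseteq S_{\varepsilon\delta_k}(\mathrm{VP}). \tag{4.1}$$

(ii) *If (VP) is linear and $\varepsilon=0$, the algorithm stops at an iteration $k\le2^{r+2m}+1$, and*
$$S(\mathrm{VP})=\bigcup_{v\in V_k}\{x\in X:\ \langle v,f(x)\rangle=1\}.$$

*Proof* Both bounds on $k$ follow from Lemma 3.1 with $\eta=\varepsilon$. We prove (4.1) at the last iteration, for any $\varepsilon\ge0$.

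Let $x\in X\setminus E_\varepsilon$, so that $\tau:=\max_{v\in V_k}\langle v,f(x)\rangle<1$. By (2.2) with $c=f(x)$, we have $f(x)\le\tau a$ for some convex combination $a$ of points of $Y_k$. Since $A$ is convex, $a\in A$, and so $a\le f(x')$ for some $x'\in X$. Therefore
$$f(x)\le\tau f(x')<f(x'),$$
and $x\notin S(\mathrm{VP})$.

For the second inclusion we argue as in [9]. Let $\langle v,f(x)\rangle\ge1$ with $v\in V_k$; in particular $v\ne0$. A point $x'\in X$ with $f(x')>f(x)+\varepsilon\delta_ke$ would give
$$s_A(v)\ge\langle v,f(x')\rangle>1+\varepsilon\delta_k\sum_{i=1}^m v_i\ge1+\varepsilon,$$
contrary to $V_k^*=\emptyset$. This proves (4.1).

When $\varepsilon=0$, (4.1) reads $S(\mathrm{VP})=E_0$. Moreover $\langle v,f(x)\rangle\le s_A(v)\le1$ for all $v\in V_k$ and $x\in X$, so the inequalities defining $E_0$ can be replaced by equalities. □

Lemma 3.1 also yields the convergence of the polyhedra.

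**Corollary 4.2** ([9, Theorem 5.4]) *Assume (H) and run the algorithm with $\varepsilon=0$, keeping $S_k$ constant after it stops, if it does. Put $P=A^\circ\cap\mathbb R^m_+$ and $\hat S_k=S_k-\mathbb R^m_+$. Then*

(i) *$P\subseteq S_{k+1}\subseteq S_k$ and $A^\circ=P-\mathbb R^m_+\subseteq\hat S_k$;*

(ii) *$\hat S_k=A^\circ$ whenever $V_k^*=\emptyset$;*

(iii) *$\hat S_k$ converges to $A^\circ$ in the Hausdorff distance.*

*Proof* The set $A$ lies in $\mathbb R^m_+$ and is stable under replacing coordinates by zero. Hence $s_A$ is nondecreasing and $s_A(\xi)=s_A(\xi^+)$, where $\xi^+$ is the positive part of $\xi$. This gives $A^\circ=P-\mathbb R^m_+$, and the rest of (i) follows from (2.1).

If $s_A\le1+\eta$ on $V_k$ for some $\eta\ge0$, then $S_k\subseteq(1+\eta)P$ by convexity, whence
$$A^\circ\subseteq\hat S_k\subseteq A^\circ+\eta P.$$
The case $\eta=0$ is (ii). For each $\eta>0$, the condition holds for all but finitely many $k$ by Lemma 3.1(i). Since $P$ is bounded, (iii) follows. □

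### 4.1 An illustrative example

Let $f$ be the identity on the segment $X$ joining $(1,3)$ and $(3,1)$, and let $\varepsilon=0$. Then $S_1=[0,\frac13]^2$ and $V_1^*=\{(\frac13,\frac13)\}$. Every point of $X$ is a maximizer for this vertex, and we choose $(2,2)$.

Next, $V_2^*=\{(\frac13,\frac16),(\frac16,\frac13)\}$, with maximizers $(3,1)$ and $(1,3)$. The algorithm stops with
$$V_3=\{0,\ (\tfrac13,0),\ (\tfrac14,\tfrac14),\ (0,\tfrac13)\}$$
and returns $E_0=X=S(\mathrm{VP})$.

The first iteration finds no vertex of $f(X)$ or of $A$. Thus the vertex count used in [9] for linear problems requires a suitable choice of the maximizers, which Lemma 3.1(ii) does not.

### 4.2 Comments

1. One always has $\delta_k\le\max_iq_i$. Indeed, a nonzero vertex $v$ of $S_k$ satisfies $\langle v,y\rangle=1$ for some $y\in Y_k$, since otherwise $(1\pm t)v\in S_k$ for small $t>0$. Hence $1\le(\max_iq_i)\sum_iv_i$. The accuracy $\varepsilon\delta_k$ in (4.1) therefore tends to zero with $\varepsilon$.

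2. The difficulty of bounding the number of iterations is pointed out in [9, Section 5.3, Comment 4]. The bound in Theorem 4.1(i) depends only on $m$ and $\varepsilon$. It counts iterations rather than scalar subproblems, and we do not claim that it is sharp. Better exponents are known for related methods, by longer arguments; see [2] and the references there.
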